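# Recognizing the Games of International Kidney Exchange Is Undecidable When Cycle Length Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of patient-donor pairs divided among countries, together with a bound $\ell$ on the length of exchange cycles, defines a cooperative game whose values count transplants, without weights. We ask which rational-valued games arise in this way. Up to strategic equivalence, they are the totally balanced games if $\ell=\infty$ and the superadditive games if $3\le\ell<\infty$. Our main result is that no such answer exists for $\ell=2$. When the number of countries is part of the input, it is undecidable whether a game, given by its table of values, is strategically equivalent to a partitioned matching game. It is also undecidable whether some positive multiple of it is one. Moreover, for every sufficiently large fixed number of countries, neither of these two classes of games is closed under limits. The proof shows that the values of a game can force every pool realizing it to carry a finite action of a prescribed group.

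## 1 Introduction

Benedek, Biró, Csáji, Johnson, Paulusma and Ye [3] introduced partitioned permutation games, which model international kidney exchange with cycles of any length. They compared these with partitioned matching games [5], in which only pairwise exchanges are allowed. We study how expressive these classes are, starting with the necessary definitions.

**Kidney Exchange.** A *pool* is a directed graph $G=(V,A)$ without loops, together with a partition of $V$ into sets $V_p$, one for each *country* $p\in N=\{1,\dots,n\}$. We assume $n\ge2$. Vertices are patient-donor pairs, and arcs indicate possible donations. For $S\subseteq N$, write $V(S)=\bigcup_{p\in S}V_p$.

Given an *exchange bound* $\ell\in\{2,3,\dots,\infty\}$, let $v(S)$ be the largest number of vertices of $G[V(S)]$ that can be covered by disjoint directed cycles of length at most $\ell$. Then $(N,v)$ is a *partitioned $\ell$-permutation game*. It is a *partitioned permutation game* if $\ell=\infty$ and a *partitioned matching game* if $\ell=2$. For $\ell=2$ we regard $G$ as undirected, with an edge for each $2$-cycle. Then $v(S)=2\nu(S)$, where $\nu(S)$ is the size of a maximum matching of $G[V(S)]$.

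**Cooperative Game Theory.** A *game* is a function $w:2^N\to\mathbb Q$ with $w(\emptyset)=0$. It is *superadditive* if $w(S\cup T)\ge w(S)+w(T)$ for disjoint $S$ and $T$. For $x\in\mathbb R^N$, write $x(S)=\sum_{p\in S}x_p$. The *core* consists of all $x$ with $x(N)=w(N)$ and $x(S)\ge w(S)$ for every $S$. A game is *totally balanced* if its restriction to every nonempty $T\subseteq N$ has a nonempty core.

Games $v$ and $w$ are *strategically equivalent* if $v(S)=\lambda w(S)+a(S)$ for some $\lambda>0$ and $a\in\mathbb R^N$. The core, Shapley value, nucleolus and tau value commute with such transformations. Every game is equivalent to its *surplus game* $S\mapsto w(S)-\sum_{p\in S}w(\{p\})$.

**The Question.** Call a game *$\ell$-realizable* if it is strategically equivalent to a partitioned $\ell$-permutation game. Call it *$\ell$-realizable by scaling* if some positive multiple of it is such a game. We ask:

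*Which games are $\ell$-realizable?*

The answer determines which properties of solution concepts follow from the kidney exchange model alone, and which counterexamples from general game theory can occur in it.

*Example 1.* Let $\ell=2$, and let three countries have two vertices each, with a perfect matching between every two countries. Every pair of countries has value $4$. If the pool consists of two triangles, then $v(N)=4$. If it is a hexagon, then $v(N)=6$. So the game detects whether the three matchings compose to the identity. Our main proof uses this effect to impose the relations of a group. ∎

### Related Work

Work on these games has concentrated on computing solutions for a given pool; see [3,5], the survey [4] and, more recently, [2]. We use one result of [3], namely its Theorem 3: every partitioned permutation game has a nonempty core. We are not aware of earlier work on recognizing these games from their values.

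For other models, representation theorems are classical. The totally balanced games are the market games [13], and the nonnegative ones are the flow games, as Kalai and Zemel [8] showed. Tijs et al. [15] proved that weighted permutation games, with one vertex per player, are totally balanced, and that they exhaust this class only for fewer than four players.

Our source of undecidability is a theorem of Slobodskoi [14], strengthened by Bridson and Wilton [6]. The strategy of encoding a group presentation in a set function was used by Kühne and Yashfe [9] for subspace arrangements and by Li [10] for entropies. Here the set function is a matching number. The difficulty is that each country may contain an arbitrary graph, of which the game reveals only the matching number.

### Our Results

We first settle the exchange bounds above two. The first theorem is a short consequence of the argument of Kalai and Zemel.

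**Theorem 1.** *A game is $\infty$-realizable if and only if it is totally balanced. It is $\infty$-realizable by scaling if and only if it is also nonnegative.*

**Theorem 2.** *Let $3\le\ell<\infty$. A game is $\ell$-realizable if and only if it is superadditive.*

Both conditions are finite systems of linear inequalities in the values of the game. The $2$-realizable games lie between these two classes (Remark 1). Nevertheless, they cannot be recognized.

**Theorem 3.** *No algorithm, given $n$ and the values of an $n$-player game, decides whether the game is $2$-realizable. The same holds for $2$-realizability by scaling.*

Hence no algorithm produces, for each $n$, a finite system of inequalities describing these games. Weak inequalities fail even for a fixed $n$, and even if infinitely many are allowed.

**Theorem 4.** *For every sufficiently large $n$, there is an $n$-player game that is not $2$-realizable, but is a limit of games that are $2$-realizable by scaling.*

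It also follows from the proof of Theorem 3 that small games may need enormous pools.

**Corollary 5.** *For every computable function $F$, there are an $n$ and a $2$-realizable $n$-player game with values in $\{0,\frac12,1,\dots,n\}$ such that every pool realizing it has more than $F(n)$ vertices.*

Table 1 compares these results with the complexity of finding an optimal solution.

| | $\ell=2$ | $3\le\ell<\infty$ | $\ell=\infty$ |
|---|---|---|---|
| finding an optimal solution [1] | polynomial | NP-hard | polynomial |
| the $\ell$-realizable games | not closed for large $n$ | superadditive | totally balanced |
| deciding $\ell$-realizability | undecidable | decidable | decidable |

*Table 1. The last two rows are proved in this paper.*

## 2 The Proofs for Exchange Bounds Above Two

In our constructions, a country that would be empty receives an isolated vertex.

**Theorem 1 (restated).** *A game is $\infty$-realizable if and only if it is totally balanced. It is $\infty$-realizable by scaling if and only if it is also nonnegative.*

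*Proof.* Every restriction of a partitioned permutation game is again such a game, so it has a nonempty core [3]. This gives necessity.

Let $w$ be nonnegative and totally balanced, and hence monotone. As in [8], choose for each nonempty $T$ a rational core allocation of the restriction to $T$, and extend it by the entry $w(N)$ outside $T$. This gives nonnegative vectors $a^1,\dots,a^k$, with $k=2^n-1\ge3$, such that $w(S)=\min_j a^j(S)$ for all $S$. After scaling, they are integral.

Create layers $L_1,\dots,L_k$, where $L_j$ has $a^j_p$ vertices of country $p$. Add all arcs from $L_j$ to $L_{j+1}$, with indices modulo $k$. Every cycle meets all layers equally often, so $v(S)=k\min_j a^j(S)=k\,w(S)$.

For an arbitrary totally balanced game, apply this construction to its surplus game. ∎

*Remark 1.* Every totally balanced game is also $2$-realizable. Call the vertices of $L_1$ exits and those of $L_k$ entries. Replace every other vertex by a domestic edge between an entry and an exit. Join all exits of $L_j$ to all entries of $L_{j+1}$, for $j<k$. Then $\nu(S)$ is the number of these domestic edges in $V(S)$, plus $\min_j a^j(S)$. A matching of this size is found by augmenting along paths through the layers. A vertex cover of this size consists of a minimizing layer, the entries before it and the exits after it.

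**Theorem 2 (restated).** *Let $3\le\ell<\infty$. A game is $\ell$-realizable if and only if it is superadditive.*

*Proof.* Necessity is clear. For sufficiency, we may assume that $w$ is an integral superadditive game with $w(\{p\})=0$ for all $p$. Then $w\ge0$. We use a switching gadget of the kind familiar from hardness proofs for triangle packing.

For every coalition $B$, create $w(B)$ *chains*. A chain is a sequence of directed triangles $\Delta_0,\dots,\Delta_{2L}$ in which consecutive triangles share one vertex and all other pairs are disjoint. Each odd-numbered triangle lies within one country of $B$, and each country of $B$ receives at least one. The remaining vertices are *free* and are assigned to countries of $B$.

Two chains *conflict* if their coalitions $B$ and $B'$ are distinct and intersect. For each conflicting pair, identify a free vertex of one chain with a free vertex of the other, and assign it to a country in $B\cap B'$. Take $L$ so large that the identified vertices on each chain can be at pairwise distance more than $\ell$ in that chain. A cycle other than one of the triangles contains a path between two identified vertices of a chain. So the triangles are the only cycles of length at most $\ell$.

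Consider a packing in $G[V(S)]$. Call a chain *complete* if all its even-numbered triangles are used. In that case its coalition is contained in $S$, and the number of used triangles exceeds the number of its odd-numbered triangles by one.

Suppose instead that $\Delta_{2i}$ is unused. Map every used even-numbered triangle to its neighbour in the direction of $\Delta_{2i}$. This map is injective, and its images are unused and lie in $V(S)$. So the chain contributes at most as many triangles as it has odd-numbered triangles in $V(S)$.

Complete chains do not conflict, so their coalitions are pairwise equal or disjoint. By superadditivity, there are at most $w(S)$ of them. This bound is attained by completing the chains of $S$ itself and using the available odd-numbered triangles of all other chains. Hence $v(S)=3w(S)+3a(S)$, where $a_p$ is the number of odd-numbered triangles in country $p$. ∎

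## 3 The Proofs for Pairwise Exchange

We first state an undecidable problem about covers of simplicial complexes. We then show that suitable coalition values link the augmenting paths of a pool in a canonical way. Finally, we construct a game for which these links form a cover.

### 3.1 Even Covers

An *instance* $(X,C)$ consists of:

- a finite connected $2$-dimensional simplicial complex $X$ in which every edge lies in a *face*, that is, a $2$-simplex;
- a chordless cycle $C=a_1\dots a_ka_1$ in its $1$-skeleton, with $k\ge4$.

A *cover* consists of a nonempty finite set $\Omega$ and a permutation $\pi_{ab}$ of $\Omega$ for each ordered pair of adjacent vertices. We require that $\pi_{ba}=\pi_{ab}^{-1}$, and that $\pi_{ca}\pi_{bc}\pi_{ab}=\mathrm{id}$ for every face $abc$. Let $\pi_C$ be the composite of these permutations along $C$, starting at $a_1$. The cover is *even* if every cycle of $\pi_C$ has even length.

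**Lemma 1.** *From a finite presentation of a group $\Gamma$ and a word $h$, one can compute an instance $(X,C)$ with the following property. Up to conjugation and inversion, the permutations $\pi_C$ of its covers are exactly the permutations by which $h$ acts in the actions of $\Gamma$ on nonempty finite sets.*

*Proof.* Add a generator $x_0$ and the relation $x_0=h$, and form the presentation complex. Cone each $2$-cell from its centre and subdivide barycentrically three times. The result is simplicial, and the loop $x_0$ has become a chordless cycle $C$ of length $8$. Attach a new face, with a new vertex, along every edge. The fundamental group is still $\Gamma$. The claim is now the standard correspondence between covering spaces and actions of the fundamental group [7, Section 1.3]. ∎

Slobodskoi [14] proved that no algorithm, given a finite presentation of a group and a word $u$, decides whether $u$ is nontrivial in some finite quotient. (This also follows from [6].)

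**Lemma 2.** *It is undecidable whether an instance has an even cover.*

*Proof.* Given $\Gamma$ and $u$, add a free generator $t$ and let $h=utu^{-1}t^{-1}$. If $u$ is trivial in every finite quotient, then $h$ acts as the identity on every finite set.

Otherwise, let $u$ have image $\bar u\ne1$ in a finite quotient $H$. Let $\Gamma$ act on $\mathbb F_2^H$ by translating coordinates, and let $t$ act by adding the unit vector $e_1$. Then $h$ adds $e_1+e_{\bar u}\ne0$, so all its cycles have length $2$. Now apply Lemma 1. ∎

### 3.2 Linking Augmenting Paths

Let $G$ be an undirected pool. The *gain* of $S$ is
$$\gamma(S)=\nu(S)-\sum_{p\in S}\nu(\{p\}).$$
Fix a maximum matching $D_p$ of each $G[V_p]$, and let $D=\bigcup_pD_p$. For each pair $p,q$, fix a family $\mathcal P_{pq}$ of $\gamma(\{p,q\})$ vertex-disjoint $D$-augmenting paths in $G[V_p\cup V_q]$. Such a family exists, and any choice will do. Augmenting $D_p\cup D_q$ along it gives a maximum matching $M_{pq}$ of $G[V_p\cup V_q]$.

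Let $m\ge1$. A coalition $T$ of odd size at least $3$ is *$m$-uniform* if every pair in $T$ has gain $m$ and $\gamma(T)=m(|T|-1)/2$.

A *certificate* for $T$ is a set $U\subseteq V(T)$ with a partition of $V(T)\setminus U$ into *cells*, such that no edge joins two different cells and
$$\nu(T)=|U|+\sum_Q\lfloor|Q|/2\rfloor,$$
where the sum is over the cells. Certificates exist by the Tutte–Berge formula [11]. The *type* of a cell $Q$ is the set of countries $p$ for which $|Q\cap V_p|$ is odd. A cell is *full* if its type is $T$.

**Lemma 3.** *Fix a certificate for an $m$-uniform coalition $T$, and let $p,q\in T$ be distinct.*

*(a) There are exactly $m$ full cells, and every other type has at most one element. For each country $r$ in the type of a cell $Q$, exactly one vertex $b_r(Q)\in Q\cap V_r$, called a* base, *is not matched by $D$ within $Q$. All other vertices of $Q$ are matched by $D$ within $Q$.*

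*(b) Each full cell $Q$ is met by exactly one path of $\mathcal P_{pq}$, in a subpath from $b_p(Q)$ to $b_q(Q)$. Each path of $\mathcal P_{pq}$ meets exactly one full cell.*

*(c) Every other cell met by a path $P\in\mathcal P_{pq}$ has type $\{p\}$ or $\{q\}$, and is met in a single subpath. Walk along $P$ from either end towards its full cell. The walk enters each such cell at its base, either starting there or arriving by an edge of $D$. It leaves each vertex of $U$ by an edge of $D$.*

*(d) Every triple $T'\subseteq T$ is $m$-uniform. Intersecting $U$ and the cells with $V(T')$ gives a certificate for $T'$, whose full cells are the intersections of the full cells of $T$ with $V(T')$.*

*Proof.* For $S\subseteq T$, let
$$f(S)=|U\cap V(S)|+\sum_Q\lfloor|Q\cap V(S)|/2\rfloor .$$
Then $f$ is superadditive, $\nu\le f$, and $\nu(T)=f(T)$. Partition $T$ into pairs and one part of size $1$ or $3$. The gains of the parts add up to at least $\gamma(T)$. Summing over the parts gives
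$$\nu(T)\le\sum\nu(S)\le\sum f(S)\le f(T)=\nu(T).$$
Hence $f=\nu$ on all singletons, pairs and triples, and triples have gain $m$. Moreover, each cell meets at most one part in an odd number of vertices.

If a type contained two countries $r,r'$ and missed a country $r''$, a partition with parts $\{r\}$ and $\{r',r''\}$ would contradict the last statement. So every type other than $T$ has at most one element, and (d) follows. The number of full cells is $f(\{p,q\})-f(\{p\})-f(\{q\})=m$.

A matching of $G[V(S)]$ of size $f(S)$ matches every vertex of $U\cap V(S)$ to a vertex outside $U$. It also has exactly $\lfloor|Q\cap V(S)|/2\rfloor$ edges inside each cell $Q$. Applied to the matchings $D_r$, this completes (a). It applies to $M_{pq}$ as well.

Give each vertex of $Q\cap V(\{p,q\})$ two *slots*, one for $D$ and one for $M_{pq}$. A slot is *open* if the corresponding matching does not match the vertex within $Q$. Each maximal subpath inside $Q$ of a path of $\mathcal P_{pq}$ ends in two open slots, and different subpaths use different slots. There are three cases.

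- The type contains neither $p$ nor $q$. No slot is open, so no path meets $Q$.
- The type contains exactly one of $p,q$. The open slots are the $D$-slot of the base and one $M_{pq}$-slot. So there is at most one subpath, and it joins these two slots.
- The cell is full. The open slots are the $D$-slots of $b_p(Q)$ and $b_q(Q)$. The edge of $M_{pq}$ at $b_p(Q)$ lies inside $Q$, so it is not in $D$ and belongs to a path. So there is exactly one subpath, and it joins these two bases.

Now walk along $P\in\mathcal P_{pq}$ from one end. This end is not covered by $D$, so it is a base. If its cell is not full, the walk leaves the cell by an edge of $M_{pq}$, which must lead to $U$. It continues by an edge of $D$ to a base of another cell, and so on. The walk cannot stop before it reaches a full cell.

Thus each of the $m$ paths meets at least one of the $m$ full cells. As each full cell is met by exactly one path, each path meets exactly one. This proves (b) and (c). ∎

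For an $m$-uniform triple $\{p,q,r\}$, call paths from $\mathcal P_{pq}$, $\mathcal P_{pr}$ and $\mathcal P_{qr}$ *linked* if they meet the same full cell. By Lemma 3(b), this defines bijections between the three families. Linked paths of $\mathcal P_{pq}$ and $\mathcal P_{pr}$ share a vertex of country $p$, namely a base.

A triple may have many certificates, with very different cells. The next lemma is the key step.

**Lemma 4.** *The links of an $m$-uniform triple $\{p,q,r\}$ do not depend on the certificate.*

*Proof.* Let $Q'$ be a full cell of one certificate. Let $\beta_p,\beta_q,\beta_r$ be its bases, and let $P_{pq},P_{pr},P_{qr}$ be the paths that meet it. From now on, $U$ and all cells other than $Q'$ refer to a second certificate. We show that the three paths meet a common full cell.

Let $P\in\{P_{pq},P_{pr}\}$, and let $Z$ be the subpath of $P$ in its full cell. The vertex $\beta_p$ splits $P$ into two sides. The *outer* side begins with the edge of $D$ at $\beta_p$, or is empty if there is no such edge. It avoids $Q'$. The other side is the *inner* side. We say that $\beta_p$ is *central* on $P$ if it lies on $Z$. Otherwise it is *outward* or *inward* on $P$, according to whether $Z$ lies on the outer or the inner side.

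We claim that $\beta_p$ has the same status on $P_{pq}$ and on $P_{pr}$. If $\beta_p$ lies in a full cell, it is central on both. If $\beta_p\in U$, it is outward on both, by Lemma 3(c).

Otherwise $\beta_p$ lies in a cell $Y$ that is not full and is met by both paths. By Lemma 3(c), $Y$ has type $\{p\}$, and so $P_{qr}$ avoids $Y$. In particular, $\beta_q,\beta_r\notin Y$. Let $b$ be the base of $Y$. If $b=\beta_p$, then Lemma 3(c) shows that $\beta_p$ is inward on both paths.

So suppose that $b\ne\beta_p$. On each of the two paths, $b$ lies on the side of $\beta_p$ that does not contain $Z$, and the subpath from $b$ to $\beta_p$ lies in $Y$.

- If $\beta_p$ is inward, then $b$ is on the outer side, so $b\notin Q'$.
- If $\beta_p$ is outward, then $b$ is on the inner side. The subpath from $\beta_p$ to $b$ lies in $Y$, so it does not reach the other base of $Q'$ on the path. Hence $b\in Q'$.

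The status is therefore determined by whether $b\in Q'$, and the claim follows. By symmetry, each of $\beta_p,\beta_q,\beta_r$ has a well-defined status.

If one of these bases is outward, then each of the other two is inward on the path that it shares with that base. So in every case two bases, say $\beta_p$ and $\beta_q$, are both central or both inward. Let $Q$ be the full cell met by $P_{pq}$.

If both are central, then $\beta_p,\beta_q\in Q$, so $P_{pr}$ and $P_{qr}$ meet $Q$. If both are inward, then the subpath of $P_{pq}$ in $Q$ lies between $\beta_p$ and $\beta_q$. Hence $b_p(Q),b_q(Q)\in Q'$. The paths of $\mathcal P_{pr}$ and $\mathcal P_{qr}$ that meet $Q$ therefore meet $Q'$, and so they are $P_{pr}$ and $P_{qr}$. ∎

### 3.3 The Game of an Instance

Fix an instance $(X,C)$. We group the countries into *teams*. There are two teams $a,a'$ for each vertex $a$ of $X$, and one team $z_\sigma$ for each face $\sigma$. For a face $\sigma=abc$, let
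$$T_\sigma=\{a,a',b,b',c,c',z_\sigma\}.$$

List the teams $a_1,a_1',\dots,a_k,a_k'$ along $C$ as $t_1,\dots,t_{2k}$. Each $t_i$ is *split*: it consists of two countries $t_i^0$ and $t_i^1$. Every other team is a single country. The following pairs of countries are *partners*, for $\epsilon\in\{0,1\}$:
$$\{t_i^\epsilon,t_{i+1}^\epsilon\}\quad(1\le i<2k),\qquad\{t_{2k}^\epsilon,t_1^{1-\epsilon}\}.$$

A face meets $C$ in at most a vertex or an edge. So $T_\sigma$ contains zero, two or four split teams, and they are consecutive along $C$. We can therefore define two *sheets* $H_\sigma^0$ and $H_\sigma^1$, each consisting of one country from each team of $T_\sigma$, by the following rules:

- unsplit teams lie in both sheets;
- the two countries of a split team lie in different sheets;
- partners within $T_\sigma$ lie in the same sheet.

The sheets are unique up to their order. A coalition $S$ is *local* if $S\subseteq H_\sigma^0\cup H_\sigma^1$ for some $\sigma$. In that case we set
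$$w(S)=\lfloor|S\cap H_\sigma^0|/2\rfloor+\lfloor|S\cap H_\sigma^1|/2\rfloor .$$
This does not depend on $\sigma$, because two faces sort the split teams that they share in the same way. If $S$ is not local, let $w(S)$ be the number of its countries that are unsplit teams, plus half the number of its other countries.

Note that $w(\{p\})=0$ for every country $p$. We also define the strategically equivalent game
$$v^*(S)=w(S)+\sum_{p\in S}\ \sum_{B\ni p,\ B\text{ not local}}w(B).$$
Both games are computable from $(X,C)$.

**Lemma 5.** *If $w$ is $2$-realizable, then $(X,C)$ has an even cover.*

*Proof.* There is a pool with $\gamma=\lambda w$ for some $\lambda>0$. Partners have gain $\lambda$, so $\lambda$ is an integer. Put $m=2\lambda$, and fix a maximum matching in each country.

Every team has gain $0$, so these matchings combine to a maximum matching in each team. We may therefore treat teams as countries, without changing $D$ or the gains. Two teams of $T_\sigma$ together have gain $m$, and $T_\sigma$ has gain $3m$. So $T_\sigma$ is $m$-uniform.

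Fix a path family for each pair of teams. For consecutive teams along $C$, choose it as the union of families for the two pairs of partners. These two families have $\lambda$ paths each and lie in disjoint sets of countries, so this choice is valid.

Let $\Omega_a=\mathcal P_{aa'}$. For adjacent vertices $a,b$, define $\pi_{ab}:\Omega_a\to\Omega_b$ by following the links
$$\mathcal P_{aa'}\to\mathcal P_{a'b}\to\mathcal P_{bb'}$$
in the triples $\{a,a',b\}$ and $\{a',b,b'\}$.

Take any face $\sigma$ containing $a$ and $b$, and any certificate for $T_\sigma$. By Lemmas 3(d) and 4, $\pi_{ab}$ sends the path of $\Omega_a$ that meets a given full cell to the path of $\Omega_b$ that meets the same cell. Hence $\pi_{ba}=\pi_{ab}^{-1}$, and the composite around every face is the identity. Identifying each $\Omega_a$ with one set of size $m$ gives a cover.

The permutation $\pi_C$ follows links through the families
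$$\mathcal P_{t_1t_2},\ \mathcal P_{t_2t_3},\ \dots,\ \mathcal P_{t_{2k}t_1},\ \mathcal P_{t_1t_2}.$$
Each path in these families lies within a pair of partners. Two consecutive linked paths share a vertex in their common team, so they use the same country of that team. After one round, a path in $\{t_1^\epsilon,t_2^\epsilon\}$ has thus been sent to a path in $\{t_1^{1-\epsilon},t_2^{1-\epsilon}\}$. So every cycle of $\pi_C$ has even length. ∎

For the converse, consider a cover together with a colouring $\chi:\Omega\to\{0,1\}$. Call $\omega\in\Omega$ a *defect* if $\chi(\pi_C\omega)=\chi(\omega)$.

**Lemma 6.** *If there is no defect and $4$ divides $|\Omega|$, then $|\Omega|v^*$ is a partitioned matching game. If there is exactly one defect, then some partitioned matching game differs from $|\Omega|v^*$ by at most $K$ on every coalition, where $K$ depends only on $(X,C)$.*

*Proof.* We say that the teams $a$ and $a'$ *lie over* $a$, and that $z_\sigma$ lies over one chosen vertex of $\sigma$. Put $\pi_{aa}=\mathrm{id}$.

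Give each team $s$ the *main vertices* $(s,\omega)$ for $\omega\in\Omega$. If distinct teams $s,t$ belong to a common $T_\sigma$ and lie over $a,b$, join $(s,\omega)$ to $(t,\pi_{ab}\omega)$ for every $\omega$. The main vertices of each $T_\sigma$ then induce $|\Omega|$ disjoint copies of $K_7$.

Colour the main vertices of $t_1$ and $t_2$ by $\chi$. Transport this colouring to the other split teams by the permutations along the path $a_1\dots a_k$. A vertex of $t_i$ with colour $\epsilon$ belongs to country $t_i^\epsilon$.

Next we add *wires*. For every non-local coalition $B$, pair up the main vertices of $B$, leaving at most one over. For each such pair $x,y$, add a path
$$x,\ x_1,y_1,\ x_2,y_2,\ \dots,\ x_{|B|},y_{|B|},\ y$$
with new inner vertices. The edge $x_jy_j$ is a wire, and both its ends belong to the $j$-th country of $B$. Let $d_p$ be the number of wires of country $p$.

Suppose that $S$ is not local, and let $\mu(S)$ be its number of main vertices. Take the perfect matchings of the paths created for $S$, and all other wires in $V(S)$. This covers all but at most one vertex of $V(S)$. Hence
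$$\nu(S)=d(S)+\lfloor\mu(S)/2\rfloor. \tag{1}$$

Suppose that $S$ is local. Then $S$ contains no non-local coalition, so every added path misses a wire in $G[V(S)]$. The remaining wires can be removed one at a time, each time by deleting a vertex of degree $1$ and its neighbour. Each deletion lowers the matching number by exactly one. Hence
$$\nu(S)=d(S)+\sum_{R}\lfloor|R\cap V(S)|/2\rfloor, \tag{2}$$
where $R$ ranges over the copies of $K_7$ of a face $\sigma$ for which $S$ is local.

Assume that there is no defect and that $4$ divides $|\Omega|$. The two colour classes then have the same even size. If $\sigma$ meets $C$, half of its copies of $K_7$ lie in the countries of $H_\sigma^0$, and the other half in those of $H_\sigma^1$. If $\sigma$ misses $C$, the two sheets coincide. So (1) and (2) both give $\nu(S)=d(S)+\frac{|\Omega|}2w(S)$. Moreover,
$$d_p=\frac{|\Omega|}2\sum_{B\ni p,\ B\text{ not local}}w(B).$$
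Therefore $2\nu=|\Omega|v^*$.

If there is exactly one defect, the colour classes differ in size by at most one. Also, each face has at most one copy of $K_7$ that does not follow a sheet. All the counts above then hold up to an error that depends only on the number of countries. ∎

### 3.4 Completing the Proofs

**Theorem 3 (restated).** *No algorithm, given $n$ and the values of an $n$-player game, decides whether the game is $2$-realizable. The same holds for $2$-realizability by scaling.*

*Proof.* Suppose that $(X,C)$ has an even cover. By taking two disjoint copies, we may assume that $4$ divides $|\Omega|$. Colouring each cycle of $\pi_C$ alternately leaves no defect. By Lemma 6, $v^*$ is $2$-realizable by scaling, and in particular $2$-realizable.

Conversely, if $v^*$ is $2$-realizable, then so is $w$, and Lemma 5 gives an even cover. Both properties of $v^*$ are therefore equivalent to the existence of an even cover, which is undecidable by Lemma 2. ∎

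**Theorem 4 (restated).** *For every sufficiently large $n$, there is an $n$-player game that is not $2$-realizable, but is a limit of games that are $2$-realizable by scaling.*

*Proof.* Apply Lemma 1 to the group $\langle h,t\mid tht^{-1}=h^2\rangle$ and the word $h$. In any finite action, $h$ and $h^2$ are conjugate, so they have equally many cycles. Squaring splits each even cycle in two and keeps each odd cycle whole. Hence $h$ has no even cycle. By Lemma 5, the game $v^*$ of this instance is not $2$-realizable.

For odd $j\ge3$, the group acts on $\mathbb Z/j\mathbb Z$ by $h(x)=x+1$ and $t(x)=2x$. The corresponding permutation $\pi_C$ is a single cycle of length $j$, which has a colouring with exactly one defect. Lemma 6 gives partitioned matching games $v_j$ with $|v_j(S)/j-v^*(S)|\le K/j$ for all $S$. Thus $v_j/j\to v^*$.

For larger $n$, add countries that each own one isolated vertex. The extended game is still not $2$-realizable, since restrictions of $2$-realizable games are $2$-realizable. ∎

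*Proof of Corollary 5.* The game $w$ of an instance takes values in $\{0,\frac12,1,\dots,n\}$. By Lemmas 5 and 6, it is $2$-realizable exactly when the instance has an even cover. If the corollary failed for $F$, we could decide this by examining all pools with at most $F(n)$ vertices. This contradicts Lemma 2. ∎

## 4 Conclusions

Up to strategic equivalence, the kidney exchange model imposes only total balancedness when cycles are unbounded, and only superadditivity when $3\le\ell<\infty$. For pairwise exchange, the restrictions it imposes cannot be decided by any algorithm. This concerns recognition only: the values of a given pool are still computable in polynomial time. The games we construct have many countries, and we make no claim about pools that occur in practice.

Our undecidability proof lets the number of countries grow, whereas Theorem 4 holds for a fixed number.

**Open Problem 1.** Is there a fixed $n$ for which $2$-realizability is undecidable? What is the smallest $n$ for which the $2$-realizable games are not closed under limits?

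The proof of Theorem 2 adds many domestic transplants, so it does not determine the games that arise by scaling alone. Also, all our pools are unweighted, while [5] allows edge weights.

**Open Problem 2.** For $3\le\ell<\infty$, is $\ell$-realizability by scaling decidable? Does Theorem 3 hold for partitioned matching games with edge weights?

## References

1. D. J. Abraham, A. Blum, T. Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. *Proc. EC 2007*, 295–304.
2. H. Aziz, G. Csáji. Computing the nucleon of matching games. arXiv:2610.29731, 2026.
3. M. Benedek, P. Biró, G. Csáji, M. Johnson, D. Paulusma, X. Ye. Computing balanced solutions for large international kidney exchange schemes when cycle length is unbounded. arXiv:2312.16653.
4. M. Benedek, P. Biró, M. Johnson, D. Paulusma, X. Ye. The complexity of matching games: a survey. arXiv:2202.06898.
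5. M. Benedek, P. Biró, W. Kern, D. Pálvölgyi, D. Paulusma. Partitioned matching games for international kidney exchange. arXiv:2301.13181.
6. M. R. Bridson, H. Wilton. The triviality problem for profinite completions. *Invent. Math.* 202 (2015), 839–874.
7. A. Hatcher. *Algebraic Topology.* Cambridge University Press, 2002.
8. E. Kalai, E. Zemel. Totally balanced games and games of flow. *Math. Oper. Res.* 7 (1982), 476–478.
9. L. Kühne, G. Yashfe. Representability of matroids by $c$-arrangements is undecidable. *Israel J. Math.* 252 (2022), 95–147.
10. C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* 69 (2023).
11. L. Lovász, M. D. Plummer. *Matching Theory.* North-Holland, 1986.
12. B. Peleg, P. Sudhölter. *Introduction to the Theory of Cooperative Games*, 2nd ed. Springer, 2007. (Background on the game-theoretic notions of Section 1.)
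13. L. S. Shapley, M. Shubik. On market games. *J. Econ. Theory* 1 (1969), 9–25.
14. A. M. Slobodskoi. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20 (1981), 139–156.
15. S. H. Tijs, T. Parthasarathy, J. A. M. Potters, V. Rajendra Prasad. Permutation games: another class of totally balanced games. *OR Spektrum* 6 (1984), 119–123.
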